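# A RANK-ONE PROOF OF THE DANTZIG–COTTLE COMPLEMENTARITY THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dantzig and Cottle showed by a pivoting construction that $w = Mz+q$ has a solution with $w \ge 0$, $z \ge 0$, $z^Tw=0$ in two cases: when all principal minors of $M$ are positive, and when $M$ is positive semi-definite (not necessarily symmetric) and some non-negative solution exists. The first case has a very short known proof by Murty's least-index rule. The second, which contains the duality theory of linear and convex quadratic programming, has required more.

It is shown here that the same short proof settles the second case once $M$ is replaced by $M+qq^T$. Its output either becomes a solution on division by $1+q^Tz$, or is itself a certificate of infeasibility. Only elementary linear algebra is assumed. No perturbation, limit, ratio test, double pivot or theorem on linear inequalities is used.

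A final section, not needed for the existence proof, shows that every step is a single diagonal pivot and recovers Dantzig and Cottle's test for infeasibility in the semi-definite case.

## I. An Auxiliary System and Its Sign Property

Let $M$ be a real $N\times N$ matrix, not necessarily symmetric, and let $q$ be an $N$-vector. Consider the system

$$w = Mz+q \tag{1}$$

under either of two hypotheses:

(i) every principal minor of $M$ is positive;

(ii) $M$ is positive semi-definite, that is, $u^TMu\ge 0$ for all $u$.

**DEFINITION 1:** A pair $(w,z)$ is *complementary* if $w_iz_i=0$ for every $i$. System (1) is *feasible* if it has a solution with $w\ge0$, $z\ge0$.

The main result of Dantzig and Cottle [7, Theorems 7 and 11] is the construction of a non-negative complementary solution of (1), always in case (i), and whenever (1) is feasible in case (ii). We shall obtain it from the following system.

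**DEFINITION 2:** The *auxiliary system* is

$$w=Hz+q, \qquad\text{where}\quad H=\begin{cases} M & \text{in case (i)},\\ M+qq^T & \text{in case (ii)}.\end{cases} \tag{2}$$

If both hypotheses hold, fix either one. Case (i) of the next theorem is due to Fiedler and Pták [9].

**THEOREM 1:** *Assume (i) or (ii). If $u_i(Hu)_i\le 0$ for every $i$, then all these products are zero and $q^Tu=0$; in case (i), $u=0$. The same holds with $H^T$ in place of $H$.*

**PROOF:** In case (ii) the products add up to $u^TMu+(q^Tu)^2$. Both terms are non-negative, so both vanish, and so does every product.

In case (i), suppose $J=\{i: u_i\ne0\}$ is not empty. Let $D$ be the diagonal matrix with entries $d_i=-(Mu)_i/u_i\ge0$, $i\in J$. Then $(M_{JJ}+D)u_J=0$, which is impossible because

$$\det(M_{JJ}+D)=\sum_{L\subseteq J}\det M_{LL}\prod_{i\in J\setminus L}d_i\ \ge\ \det M_{JJ}>0 .$$

The last assertion follows because $M^T$ satisfies the same hypothesis as $M$. ∎

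**COROLLARY:** *Assume (i) or (ii). For every $S\subseteq\{1,\dots,N\}$, system (2) has a solution with*

$$w_i=0\quad (i\in S),\qquad z_i=0\quad (i\notin S). \tag{3}$$

**PROOF:** We must solve the linear equations $H_{SS}z_S=-q_S$. This is possible if $q_S$ is orthogonal to every $u_S$ with $(H_{SS})^Tu_S=0$. Extend such a $u_S$ by zeros. Then $u_i(H^Tu)_i=0$ for all $i$, so $q^Tu=0$ by Theorem 1. ∎

The Corollary is the reason for adding $qq^T$. For a semi-definite $M$ alone it can fail, as $M=0$, $q\neq0$ shows.

## II. Construction of a Non-Negative Complementary Solution

Existence in case (i) goes back to Samelson, Thrall and Wesler [17]. Murty [15] proved it with the least-index rule used below; Rohn [16] also gave a short proof that the rule is finite. For that case taken alone we claim no improvement.

Dorn [8] treated positive definite matrices, and case (ii) is due to Cottle (see [4]). The textbook proof [5, Section 3.1] rests on the Frank–Wolfe and Kuhn–Tucker theorems. The constructions of Dantzig and Cottle [7] and of Lemke [14] must resolve degeneracy and analyze unbounded rays. A reduction to case (i) through $M+\varepsilon I$ (compare [11]) must control solutions that may diverge as $\varepsilon\to0$. The simplest self-contained proof known to us is by the criss-cross method of Klafszky, Terlaky and Fukuda [10, 12]. It supplements Murty's rule with double pivots. It therefore needs the sign structure of the transformed matrices, and its finiteness proof divides into cases according to the kinds of pivot by which an index enters and leaves. With system (2) there is one kind of step and one case to check.

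The substitution has two antecedents. For symmetric $M=GG^T$, the matrix $M+qq^T$ is the normal matrix in Lawson and Hanson's reduction of least-distance problems to non-negative least squares [13, Chapter 23], which ends with the same division as ours; see also Bemporad [2]. Also, the number $t$ in (4) below is the homogenizing variable of Dantzig's skew-symmetric game [6]. We normalize it by $t-q^Tz=1$; Adler and von Stengel [1] bound the same quantity from below in reducing linear programs to games. What we have not found in earlier work is that $M+qq^T$ brings every positive semi-definite problem, symmetric or not, under Murty's unmodified rule.

**THEOREM 2:** *Assume (i) or (ii). For every $q$, system (2) has a non-negative complementary solution. The following procedure finds one after fewer than $2^N$ changes of $S$.*

**ITERATIVE PROCEDURE** (Murty's rule):

*Step 0.* Let $S=\emptyset$.

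*Step 1.* Take any solution $(w,z)$ of (2) and (3). If it is non-negative, stop.

*Step 2.* Let $k$ be the least index with $w_k<0$ or $z_k<0$. Add $k$ to $S$ if $w_k<0$, and remove it if $z_k<0$. Go to Step 1.

**PROOF:** Step 1 is possible by the Corollary, and its solutions are complementary by (3). Step 2 always changes $S$. It remains to show that no set $S$ occurs twice, for which we use the familiar largest-index argument (compare Bland [3]).

Suppose a set recurs, and let $k$ be the largest index moved between its two occurrences. In that interval $k$ is both added and removed. Let $(w,z)$ be the current solution at a step where it is added, and $(w',z')$ the one at a step where it is removed. Put $u=z-z'$. By complementarity,

$$u_i(Hu)_i=(z_i-z_i')(w_i-w_i')=-z_iw_i'-z_i'w_i .$$

For $i<k$ this is non-positive, since all four numbers are non-negative. For $i>k$ it is zero, since $i$ lies in both sets or in neither. For $i=k$ it is negative, since $z_k=0$, $w_k<0$ and $z_k'<0$. This contradicts Theorem 1. ∎

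### Return to the Original System

**THEOREM 3** (Main Theorem): *In case (i), system (1) has a non-negative complementary solution. In case (ii), either it has one, or there is a vector $z\ge 0$ with $M^Tz\le0$ and $q^Tz=-1$, and then (1) is infeasible. The procedure yields the solution or the vector.*

**PROOF:** In case (i), systems (1) and (2) coincide. In case (ii), let $(w,z)\ge0$ be the output of the procedure, and write (2) as

$$w=Mz+tq,\qquad t=1+q^Tz. \tag{4}$$

Then

$$0=z^Tw=z^TMz+t(t-1). \tag{5}$$

Hence $t(t-1)\le0$, and so $t\ge0$. If $t>0$, then $(w/t,\,z/t)$ is the required solution.

If $t=0$, then $q^Tz=-1$ and, by (5), $z^TMz=0$. Thus the quadratic form of the symmetric positive semi-definite matrix $M+M^T$ vanishes at $z$, which forces $(M+M^T)z=0$. Therefore $M^Tz=-w\le0$. For every $x\ge0$ we get $z^T(Mx+q)\le-1$, so $Mx+q$ has a negative component. ∎

**NOTE:** This completes the existence proof, which is valid over any ordered field. Farkas' lemma was not used; it is the special case $M=\begin{pmatrix}0&-A^T\\ A&0\end{pmatrix}$, $q=\begin{pmatrix}0\\ b\end{pmatrix}$ of Theorem 3.

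## III. Complementary Bases and the Test for Infeasibility

Dantzig and Cottle also express infeasibility in terms of a basis. We show that this information is retained, although $H$ may have singular principal submatrices.

**DEFINITION 3:** For a system $w=Kz+q$ and a set $S$, form the matrix whose $i$-th column is $-Ke_i$ for $i\in S$ and the unit vector $e_i$ for $i\notin S$. If it is nonsingular, it is a *complementary basis*. The variables set to zero in (3) are then *nonbasic* and are written $\bar z$; the others are *basic* and are written $\bar w$. Solving for the latter gives the *canonical form*

$$\bar w_i=\bar q_i+\sum_j a_{ij}\bar z_j .$$

The *basic solution* is the one with $\bar z=0$.

Let $(w,z)$ be such a basic solution, and fix an index $k$. Let $(v,u)$ be the solution of the homogeneous system $v=Ku$ whose $k$-th nonbasic variable is $1$ and whose other nonbasic variables are $0$. Its basic variables have the values $a_{ik}$. Comparing the two solutions index by index gives

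$$u_iv_i=0\quad(i\ne k),\qquad u_kv_k=a_{kk}, \tag{6}$$

$$\bar q_k=u^Tw+v^Tz=z^T(K+K^T)u+q^Tu. \tag{7}$$

**THEOREM 4:** *Assume (i) or (ii). Every set $S$ met by the procedure gives a complementary basis of (2), and every change of $S$ is a pivot on a diagonal entry $a_{kk}>0$.*

**PROOF:** The empty set gives the basis $I$. Suppose the current set gives a basis and Step 2 selects $k$, so that $\bar q_k<0$. It suffices to prove $a_{kk}>0$, for then the next set also gives a basis.

Take $K=H$ and suppose $a_{kk}\le0$. By (6), Theorem 1 applies to $u$ and gives $q^Tu=0$. It also gives $(H+H^T)u=0$: in case (i) because $u=0$, and in case (ii) because $H$ is positive semi-definite and $u^THu=0$. Then (7) yields $\bar q_k=0$, a contradiction. ∎

For an illustration, take the example that Dantzig and Cottle use to motivate an artificial lower bound on the variables [7, (13)]:

$$M=\begin{pmatrix}0&0&-1&1\\0&0&-1&-1\\1&1&0&0\\-1&1&0&0\end{pmatrix},\quad q=\begin{pmatrix}-1\\1\\1\\-1\end{pmatrix},\quad H=\begin{pmatrix}1&-1&-2&2\\-1&1&0&-2\\0&2&1&-1\\0&0&-1&1\end{pmatrix}.$$

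No diagonal pivot is available in $M$. On $H$ the procedure runs as follows.

| $S$ | $z$ | $w$ | $k$ |
|---|---|---|---|
| $\emptyset$ | $(0,0,0,0)$ | $(-1,1,1,-1)$ | 1 |
| $\{1\}$ | $(1,0,0,0)$ | $(0,0,1,-1)$ | 4 |
| $\{1,4\}$ | $(-1,0,0,1)$ | $(0,0,0,0)$ | 1 |
| $\{4\}$ | $(0,0,0,1)$ | $(1,-1,0,0)$ | 2 |
| $\{2,4\}$ | $(0,1,0,1)$ | $(0,0,2,0)$ | stop |

In the last row $t=1$, so that row also solves (1).

In case (i), Theorem 4 shows that the solution found is basic for (1). The next theorem gives the same in case (ii), together with the criterion of [7, Theorem 12].

**THEOREM 5:** *Let $M$ be positive semi-definite. If (1) is feasible, the solution found in Theorem 3 is the basic solution of a complementary basis of (1). System (1) is infeasible if and only if, for some complementary basis of (1) and some index $s$,*

$$a_{is}\ge0\ \text{ for all } i,\qquad a_{ss}=0,\qquad \bar q_s<0. \tag{8}$$

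**PROOF:** Suppose (8) holds, and form $(v,u)$ with $K=M$ and $k=s$. Then $(v,u)\ge0$, and $u^TMu=0$ by (6). Hence $M^Tu=-v\le0$, and $q^Tu=\bar q_s<0$ by (7). As in Theorem 3, system (1) is infeasible.

For the remaining assertions, let $S$ and $(w,z)$ be the final set and solution of the procedure, and put $x=w+z$. Let $B$ be the matrix of Definition 3 for $K=M$ and this $S$. By (3) and (4),

$$Bx=tq.$$

Each column of $B$ differs by a multiple of $q$ from the corresponding column for $K=H$. By Theorem 4, the columns of $B$ together with $q$ therefore span $R^N$.

If (1) is feasible, then $t>0$, so $q$ lies in the range of $B$. Thus $B$ is nonsingular, and $(w/t,z/t)$ is its basic solution.

If (1) is infeasible, then $t=0$, $q^Tz=-1$ and $M^Tz=-w$. The last equation and (3) give $z^TB=0$. Choose $s$ with $z_s>0$; then $s\in S$ and $x_s=z_s$. Since $Bx=0$, column $s$ of $B$ is a combination of the other columns, with weights $-x_i/x_s$. These $N-1$ columns are independent, because with $q$ they span $R^N$. They are orthogonal to $z$, while $e_s$ is not. So replacing column $s$ by $e_s$ gives a complementary basis $B'$ of (1).

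In the canonical form for $B'$, the weights just found give $a_{is}=x_i/x_s\ge0$ for $i\ne s$, and $a_{ss}=0$. Finally, multiplying $B'\bar q=q$ by $z^T$ gives $z_s\bar q_s=-1$. Thus (8) holds. ∎

## REFERENCES

1. Adler, I., and B. von Stengel, "Simplified Equivalence of Linear Programming and Zero-Sum Games," arXiv:2612.00930 (2026).

2. Bemporad, A., "A Quadratic Programming Algorithm Based on Nonnegative Least Squares with Applications to Embedded Model Predictive Control," *IEEE Trans. Automat. Control*, Vol. 61 (2016), pp. 1111–1116.

3. Bland, R.G., "New Finite Pivoting Rules for the Simplex Method," *Math. Oper. Res.*, Vol. 2 (1977), pp. 103–107.

4. Cottle, R.W., "Note on a Fundamental Theorem in Quadratic Programming," *J. Soc. Indust. Appl. Math.*, Vol. 12 (1964), pp. 663–665.

5. Cottle, R.W., J.-S. Pang, and R.E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.

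6. Dantzig, G.B., "A Proof of the Equivalence of the Programming Problem and the Game Problem," in T.C. Koopmans (ed.), *Activity Analysis of Production and Allocation*, Wiley, 1951, pp. 330–335.

7. Dantzig, G.B., and R.W. Cottle, "Positive (Semi-) Definite Matrices and Mathematical Programming," Operations Research Center, University of California, Berkeley, ORC 63-18 (RR) (May 1963).

8. Dorn, W.S., "Self-Dual Quadratic Programs," *J. Soc. Indust. Appl. Math.*, Vol. 9 (1961), pp. 51–54.

9. Fiedler, M., and V. Pták, "On Matrices with Non-Positive Off-Diagonal Elements and Positive Principal Minors," *Czechoslovak Math. J.*, Vol. 12 (1962), pp. 382–400.

10. Fukuda, K., and T. Terlaky, "Linear Complementarity and Oriented Matroids," *J. Oper. Res. Soc. Japan*, Vol. 35 (1992), pp. 45–61.

11. Gärtner, B., and I. Schurr, "Linear Programming and Unique Sink Orientations," *Proc. 17th ACM–SIAM Symposium on Discrete Algorithms* (2006), pp. 749–757.

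12. Klafszky, E., and T. Terlaky, "Some Generalizations of the Criss-Cross Method for the Linear Complementarity Problem of Oriented Matroids," *Combinatorica*, Vol. 9 (1989), pp. 189–198.

13. Lawson, C.L., and R.J. Hanson, *Solving Least Squares Problems*, Prentice-Hall, 1974.

14. Lemke, C.E., "Bimatrix Equilibrium Points and Mathematical Programming," *Management Science*, Vol. 11 (1965), pp. 681–689.

15. Murty, K.G., "Note on a Bard-Type Scheme for Solving the Complementarity Problem," *Opsearch*, Vol. 11 (1974), pp. 123–130.

16. Rohn, J., "A Short Proof of Finiteness of Murty's Principal Pivoting Algorithm," *Math. Programming*, Vol. 46 (1990), pp. 255–256.

17. Samelson, H., R.M. Thrall, and O. Wesler, "A Partition Theorem for Euclidean $n$-Space," *Proc. Amer. Math. Soc.*, Vol. 9 (1958), pp. 805–807.
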